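# How Much Can a Random Coding Scheme Lose?

Claude

*Autonomous unpublished manuscript*

## The Worst Case over Single-Hop Networks Is a Fractional Chromatic Number

*Abstract*—Fix which sets of receivers may want a message and which receivers that message may disturb. Consider all discrete memoryless single-hop networks with this pattern and any number of transmitters. We determine the largest factor by which the capacity region can exceed the random coding region. The latter is defined by the usual covering and packing conditions for rate splitting, superposition, binning and coded time sharing with finitely many codebooks. The factor is the fractional chromatic number of a conflict graph. For fully connected networks, it is the fractional biclique cover number of the demands. The same factor is guaranteed without splitting any message. For interference channels with an undirected interference graph, one transmitter per receiver suffices to approach it. The sum-rate behaves differently. If each message disturbs at most $d$ receivers, unsplit codes attain $1/(d+1)$ of the sum capacity, and no scheme in the class guarantees more over all such networks.

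## I. INTRODUCTION

Most inner bounds for single-hop networks are assembled from rate splitting, superposition and binning. Farsani [1] proposed a systematic way to assemble them. He combined the Han-Kobayashi scheme [2] with Marton's scheme [3] for the Broadcast Channel with Cognitive Relays (BCCR). He also outlined an extension to arbitrary message sets, with at most $2^{K-1}$ parts per message for $K$ receivers. A related general framework is given in [4]. How far can such a design be from capacity, and can more splitting shorten the distance?

Earlier work shows that the distance is not always zero. The Han-Kobayashi region is suboptimal [5], with reported gains of up to about two percent in a weighted sum-rate. Marton's region was recently shown to be suboptimal too [6], with a certified gap of order $10^{-6}$ nats. Linear and lattice codes can align interference [7], [8], and they strictly outperform unstructured codes on some three-user channels [9]. Alignment also gives large gains in degrees of freedom for interference channels [10], cellular uplinks [11] and general message demands [12]. Such gains need not separate capacity from single-letter coding, since suitable single-letter inputs can align as well [13]. To our knowledge, the worst-case factor has not been determined.

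We find it as a function of the pattern of demands and interference.

✓ For every pattern, with the number of transmitters unrestricted, we characterize the fractions of achievable rates that random coding can guarantee (Theorem 1). The extremal networks have binary inputs, and they can be chosen to defeat any fixed multi-letter extension.

✓ For interference channels with an undirected interference graph, the same characterization holds with one transmitter per receiver (Theorem 2). The worst-case factor for $K$ users is therefore exactly $K$.

✓ For the sum-rate, a fixed-point argument gives a guarantee that depends only on how many receivers a message disturbs, and its constant is best possible (Theorem 3).

In each case the best guarantee is met by a code that splits nothing. Splitting helps on many particular channels, but it does not improve these worst cases.

We borrow several ideas. Scheduling by fractional coloring is familiar from topological interference management [14], and fractional rectangle covers from communication complexity [15]. Our binary examples use a common linear code, as in [7], and many transmitters per receiver, as in [11]. The example of Theorem 2 combines repetition across time, which also appears in [5], with two-source extractors [16]. Theorem 3 uses the maximal decodable sets of [17], [18], and its fixed point resembles the equilibria of [19].

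All Random Variables (RVs) have finite ranges, and logarithms are binary. For a set $T$ we write $U_T=(U_m)_{m\in T}$ and $R(T)=\sum_{m\in T}R_m$.

## II. MAIN RESULTS

Consider a discrete memoryless single-hop network with receivers $1,\dots,K$ and a finite set $\mathbb M$ of independent messages. Each message $m$ is known to a nonempty set of transmitters and wanted by a nonempty set $\nabla_m$ of receivers. Let $D_k$ be the set of messages wanted by receiver $k$, and let $\mathfrak C$ be the capacity region.

A message *disturbs* receiver $k$ if $k$ does not want it and the transition law of $Y_k$ depends on the input of some transmitter that knows it. A *type* is a pair $f=(\nabla_f,\Gamma_f)$ of disjoint sets of receivers with $\nabla_f\ne\emptyset$. A *pattern* $\mathcal F$ is a nonempty set of types. In an *$\mathcal F$-network*, each message $m$ has a type $f(m)\in\mathcal F$, is wanted by exactly $\nabla_{f(m)}$, and disturbs no receiver outside $\Gamma_{f(m)}$. The numbers of messages and transmitters are arbitrary.

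*The random coding region:* A *design* consists of the following.

- There is a time-sharing RV $Q$ and a finite directed acyclic graph whose vertices $c\in\mathcal C$ are called codewords. The ancestors $\mathrm{an}(c)$ are the cloud centers of $c$. A set of codewords is *closed* if it contains the ancestors of its members.
- Each $c$ has an RV $U_c$, a bin rate $b_c\ge0$, and a nonempty set $T_c$ of messages on which it may depend. Some transmitter knows all of $T_c$, and $T_{c'}\subseteq T_c$ for $c'\in\mathrm{an}(c)$.
- Each $c$ carries sub-messages of members of $T_c$, of total rate $r_c\geq 0$. The rate $R_m$ is the total rate of the sub-messages of $m$.
- Put $\mathcal C^T=\{c:T_c=T\}$ and $\mathcal C^{<T}=\{c:T_c\subsetneq T\}$. The joint law is $P_Q\prod_T P(U_{\mathcal C^T}|U_{\mathcal C^{<T}},Q)$. Each input is a function of $Q$ and of those $U_c$ for which its transmitter knows $T_c$.
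- Receiver $k$ decodes a closed set $\mathcal C_k$. This set contains every codeword that is *essential* for $k$, meaning that it carries a positive-rate part of a message in $D_k$.

For a closed set $B$, define

$$\psi(B)\triangleq\sum_{c\in B}\big[r_c+b_c-H(U_c|U_{\mathrm{an}(c)},Q)\big]+H(U_B|Q).\tag{1}$$

A design must satisfy the covering conditions

$$\psi(B)-\psi(\mathcal C^{<T})\ge r(B\setminus\mathcal C^{<T})\tag{2}$$

for every $T$ and every closed $B$ with $\mathcal C^{<T}\subseteq B\subseteq\mathcal C^{<T}\cup\mathcal C^T$. It must also satisfy the packing conditions

$$\psi(\mathcal C_k)-\psi(A)\le I(U_{\mathcal C_k};Y_k|U_A,Q)\tag{3}$$

for every $k$ and every closed $A\subseteq\mathcal C_k$ that omits a codeword essential for $k$. Nonunique decoding is thus allowed.

Let $\mathfrak R$ be the closure of the set of rates of all designs. Let $\mathfrak R^{(\nu)}$ be the same region for the $\nu$-fold product channel, divided by $\nu$. A design is *unsplit* if it has one codeword $U_m$ per message, with $T_c=\{m\}$, no edges and no bins. The closed region of unsplit designs is denoted by $\mathfrak R_1$.

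For the graph in [1, Fig. 2], with the relay inputs counted as undecoded codewords of rate zero, conditions (2) and (3) give the inequalities of [1, Th. 1]. We read those inequalities as non-strict. Also, consider i.i.d. ensembles with independent layers, any fixed number of layers, and coded time sharing. By [18], their region under maximum likelihood decoding is obtained by letting each receiver jointly decode some superset of its wanted layers. That region is contained in $\mathfrak R$, so our negative results cover optimal decoding of these ensembles.

*The conflict graph:* The vertices of $G(\mathcal F)$ are the pairs $(f,k)$ with $f\in\mathcal F$ and $k\in\nabla_f$. Two vertices $(f,k)$ and $(f',k')$ are adjacent if $k\in\Gamma_{f'}$ or $k'\in\Gamma_f$. Let $\Theta(\mathcal F)$ be the set of $\theta\in[0,1]^{\mathcal F}$ for which some random independent set $\mathcal I$ of this graph satisfies

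$$\Pr\{(f,k)\in\mathcal I\}\ge\theta_f\quad\text{for every vertex }(f,k).\tag{4}$$

This is a compact polytope. The fractional chromatic number $\chi^*(G(\mathcal F))$ is the least $\chi$ for which it contains the constant vector $1/\chi$.

A network is *separate* if each transmitter knows one message and each message is known to one transmitter. We then write $X_m$ for the input associated with $m$.

***Theorem 1)*** *Let $\mathcal F$ be a pattern and $\theta\in[0,1]^{\mathcal F}$.*

*(a) If $\theta\in\Theta(\mathcal F)$, then $(\theta_{f(m)}R_m)_m\in\mathfrak R_1$ for every $\mathcal F$-network and every $R\in\mathfrak C$.*

*(b) If $\theta\notin\Theta(\mathcal F)$, then for every $N$ there is a separate $\mathcal F$-network with binary inputs, and a $\delta>0$, such that $\mathfrak C=[0,\delta]^{\mathbb M}$ and $(\theta_{f(m)}\delta)_m\notin\mathfrak R^{(\nu)}$ for all $\nu\le N$.*

We need two lemmas. The first is the standard multiple access converse; see [20].

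**Lemma 1)** *Every point of $\mathfrak C$ is a limit of points $R^*$ with the following property. There are independent RVs $Q$ and $U_m$, $m\in\mathbb M$, with each input a function of $Q$ and the $U_m$ known to its transmitter, such that*

$$R^*(T\cap D_k)\le I(U_T;Y_k|U_{\mathbb M\setminus T},Q)\quad\text{for all }k\text{ and }T\subseteq\mathbb M.\tag{5}$$

*Proof of Lemma 1)* Take a code with rates $R$. Let $U_m$ be message $m$ itself and let $Q$ be a uniform time index. Fano's inequality and memorylessness give $R(T)\le I(U_T;Y_k|U_{\mathbb M\setminus T},Q)+\epsilon$ for $T\subseteq D_k$, where $\epsilon\to0$ along a good sequence of codes. Put $R^*_m=(R_m-\epsilon)^+$. Then (5) holds for $T\subseteq D_k$, and its right side is nondecreasing in $T$. ∎

In a separate network every $T_c$ is a singleton. We write $\mathcal C^m$ for the codewords of message $m$, and $\mathcal C[\mathcal G]=\bigcup_{m\in\mathcal G}\mathcal C^m$.

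**Lemma 2)** *For any design on a separate network, the sets $\mathcal C_k$ can be shrunk, keeping all essential codewords, so that the following hold.*

*(i) For closed $A,B$, we have $\psi(B)=\sum_m\psi(B\cap\mathcal C^m)\ge r(B)$ and $\psi(A\cup B)\le\psi(A)+\psi(B)$.*

*(ii) For every $k$ and every closed $A$, we have $\psi(A\cup\mathcal C_k)-\psi(A)\le I(U_{\mathcal C_k};Y_k|U_A,Q)$.*

*(iii) There is an RV $W$, made up of $Q$ and some of the $U_c$, given which the inputs are independent. For every set $\mathcal G$ of messages with a common demand set $\nabla$ and every $k\in\nabla$, it satisfies*

$$R(\mathcal G)\le\sum_{m\in\mathcal G}I(X_m;Y_k|X_{D_k\setminus m},W)+\sum_{k'\notin\nabla}I(X_{\mathcal G};Y_{k'}|X_{\mathbb M\setminus\mathcal G},Q).\tag{6}$$

*Proof of Lemma 2)* The families $(U_{\mathcal C^m},X_m)$ are independent given $Q$. Hence $\psi$ is additive over messages, and (2) gives $\psi(B)\ge r(B)\ge0$. By (1), $\psi$ is submodular on closed sets, so it is subadditive. This proves (i).

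For closed $A\subseteq\mathcal C_k$, let $g(A)=\psi(A)+H(Y_k|U_A,Q)$. Condition (3) reads $g(A)\ge g(\mathcal C_k)$. If $\mathcal C_k$ does not minimize $g$, then a minimizer violates (3) and so contains every essential codeword. Replace $\mathcal C_k$ by that minimizer. Now (3) holds for all closed $A\subseteq\mathcal C_k$. For an arbitrary closed $A$, the left side of (ii) minus its right side equals

$$\sum_{c\in\mathcal C_k\setminus A}\big[r_c+b_c-H(U_c|U_{\mathrm{an}(c)},Q)\big]+H(U_{\mathcal C_k}|U_A,Y_k,Q).\tag{7}$$

This does not decrease when $A$ is replaced by $A\cap\mathcal C_k$, and it is then nonpositive. This proves (ii).

For (iii), let $A$ be the closed set of codewords that are decoded by some receiver not wanting their message. Put $W=(U_A,Q)$. The families above remain independent given $W$. Fix $m\in\mathcal G$. By (i), $R_m\le\psi((A\cup\mathcal C_k)\cap\mathcal C^m)$. Applying (ii) to $B=A\cup(\mathcal C_k\setminus\mathcal C^m)$ gives

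$$R_m\le\psi(A\cap\mathcal C^m)+I(U_{\mathcal C_k\cap\mathcal C^m};Y_k|U_B,Q).$$

The codewords in $B\setminus A$ belong to messages in $D_k\setminus m$. By independence and data processing, the last term is therefore at most $I(X_m;Y_k|X_{D_k\setminus m},W)$. Next, (i) gives

$$\sum_{m\in\mathcal G}\psi(A\cap\mathcal C^m)\le\sum_{k'\notin\nabla}\psi(\mathcal C_{k'}\cap\mathcal C[\mathcal G]).$$

Apply (ii) at receiver $k'$ to the closed set $\mathcal C_{k'}\setminus\mathcal C[\mathcal G]$. By independence and data processing again, the term for $k'$ is at most $I(X_{\mathcal G};Y_{k'}|X_{\mathbb M\setminus\mathcal G},Q)$. ∎

*Proof of Theorem 1)* For part (a), it suffices to treat a point $R^*$ of Lemma 1. Draw $\mathcal I$ as in (4), independently of the other RVs. Call $m$ *on* if $\mathcal I$ contains a vertex of type $f(m)$. The new time-sharing RV $Q'$ consists of $Q$, $\mathcal I$, and the values $U_m$ of all messages that are not on. Given $Q'$, the $U_m$ are independent. Let receiver $k$ decode just $D_k$.

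Fix $T\subseteq D_k$ and a value of $\mathcal I$, and put $T'=\{m\in T:(f(m),k)\in\mathcal I\}$. If $T'\ne\emptyset$, then no message that is on disturbs $k$, because $\mathcal I$ is independent. Every unwanted $U_m$ on which $Y_k$ depends is then part of $Q'$. By (5), this value of $\mathcal I$ contributes at least $R^*(T')$ to the mutual information below. Averaging gives

$$I(U_T;Y_k|U_{D_k\setminus T},Q')\ge\sum_{m\in T}\Pr\{(f(m),k)\in\mathcal I\}R^*_m\ge\sum_{m\in T}\theta_{f(m)}R^*_m.$$

These are the conditions (3) for an unsplit design, which proves (a).

For part (b), choose $\epsilon\in(0,1)$ with $(\theta-5\epsilon)^+\notin\Theta(\mathcal F)$. Then choose an integer $S\ge K/\epsilon$, and finally a large integer $L$.

*The network.* For each tier $s=1,\dots,S$ and each $f\in\mathcal F$, there is a group $(s,f)$ of $L_s=L^{S+1-s}$ transmitters. Each has a binary input and its own message of type $f$. Let $Z_{k,s}$ be the modulo-two sum of all inputs in the groups $(s',f')$ with $s'<s$ and $k\in\Gamma_{f'}$. Receiver $k$ has the following *slots*:

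- the bit $X_m\oplus Z_{k,s}$, for each tier $s$ and each $m\in D_k$ in that tier;
- the bit $Z_{k,s}$, for each tier $s$.

In one channel use, the receiver is shown at most one slot, together with the slot's name. Each slot is shown with probability $\delta$, and otherwise the output is an erasure. Choose $\delta$ with $N\delta(|\mathbb M|+S)\le\epsilon$. This is an $\mathcal F$-network.

*Its capacity region.* Given all other inputs, a receiver that wants $m$ sees $X_m$ through an erasure channel of capacity $\delta$. Hence $R_m\le\delta$. Conversely, let all transmitters use one binary linear code that approaches the capacity of this erasure channel. Every slot then carries a codeword of that code. Each receiver decodes all its slots and subtracts the sequences $Z_{k,s}$. Thus $\mathfrak C=[0,\delta]^{\mathbb M}$.

*The rate of one group.* Take a design for the $\nu$-fold channel, where $\nu\le N$, with rates $\nu R_m$. Apply (6) to $\mathcal G=(s,f)$ and $k\in\nabla_f$. At a receiver outside $\nabla_f$, the number of slots that involve $\mathcal G$ is at most

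$$S+|\mathcal F|\sum_{s'>s}L_{s'}\le(S+2|\mathcal F|)L_s/L.$$

For large $L$, the second sum in (6) is therefore at most $\epsilon\nu\delta L_s$.

For the first sum, condition on the names of the slots shown. The information about $X_m$ is at most the number of times its slot is shown. The expected number of these showings that are accompanied by another unerased output is at most $\epsilon\nu\delta$. Indexing the $\nu$ letters by $j$, we obtain

$$I(X_m;Y_k|X_{D_k\setminus m},W)\le\delta\sum_{j=1}^{\nu}I(X_{m,j};X_{m,j}\oplus Z_{k,s,j}|W)+\epsilon\nu\delta.\tag{8}$$

Fix $W=w$ and $j$. The bits $X_{m,j}$ are then independent. Call a group *active* if at least a fraction $\epsilon$ of its bits have entropy at least $\epsilon$. An inactive group has average entropy at most $2\epsilon$. Let $p\in(0,1/2)$ have binary entropy $\epsilon$. A modulo-two sum that includes an active group has bias at most $(1-2p)^{\epsilon L}$, so its entropy is at least $1-\epsilon$ for large $L$.

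Let $J_s$ be the set of receivers that lie in no $\Gamma_{f'}$ with $(s',f')$ active and $s'<s$. Define

$$\mathcal I_s\triangleq\{(f,k):(s,f)\text{ is active and }k\in\nabla_f\cap J_s\}.$$

For independent bits, $I(X;X\oplus Z)\le\min\{H(X),1-H(Z)\}$. Hence the average over $m\in\mathcal G$ of $I(X_{m,j};X_{m,j}\oplus Z_{k,s,j}|W=w)$ is at most $\mathbf 1\{(f,k)\in\mathcal I_s\}+2\epsilon$. Now let $W$ be random and $j$ uniform. Then (6) and (8) give

$$\frac{R((s,f))}{\delta L_s}\le\Pr\{(f,k)\in\mathcal I_s\}+4\epsilon\quad\text{for every }k\in\nabla_f.\tag{9}$$

*Averaging over the tiers.* For each $(w,j)$ we have $J_1\supseteq\dots\supseteq J_{S+1}$, so $J_{s+1}\ne J_s$ for at most $K$ tiers. If $J_{s+1}=J_s$, then $\mathcal I_s$ is independent. Indeed, for $(f,k),(f',k')\in\mathcal I_s$, we have $k\in J_{s+1}$ and $(s,f')$ is active, so $k\notin\Gamma_{f'}$. In the same way, $k'\notin\Gamma_f$.

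Choose $s$ uniformly. Let $\mathcal I=\mathcal I_s$ if this set is independent, and let $\mathcal I=\emptyset$ otherwise. Since $K/S\le\epsilon$, (9) yields

$$\Pr\{(f,k)\in\mathcal I\}\ge\bar R_f-5\epsilon,\qquad \bar R_f\triangleq\frac1S\sum_{s=1}^S\frac{R((s,f))}{\delta L_s}.$$

Thus $(\bar R-5\epsilon)^+\in\Theta(\mathcal F)$ for every design, and by compactness for every point of $\mathfrak R^{(\nu)}$. The point $R_m=\theta_{f(m)}\delta$ has $\bar R=\theta$, so it is excluded. ∎

Why does splitting fail here? Its purpose is to let a receiver decode part of the interference. In this network each group is far larger than the groups it disturbs, so only a negligible part of its rate can be decoded that way. Whenever the remaining part is substantial, it makes the group's sum nearly uniform. A random code can then do little more than take turns. The common linear code keeps the sum at the rate of a single message.

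Define the *loss* $\lambda(\mathcal F)$ as the least $\lambda\geq1$ such that $\mathfrak C\subseteq\lambda\mathfrak R$ for every $\mathcal F$-network.

**Corollary:** *We have $\lambda(\mathcal F)=\chi^*(G(\mathcal F))$. The value is unchanged if $\mathfrak R$ is replaced by $\mathfrak R_1$, or if only points with all rates equal are compared. If every $\Gamma_f$ is the complement of $\nabla_f$, it is the fractional biclique cover number of the bipartite graph that joins each $f$ to the receivers in $\nabla_f$.*

*Proof of Corollary)* Apply Theorem 1 to constant vectors $\theta$. The point used in part (b) has all rates equal. When $\Gamma_f$ is the complement of $\nabla_f$, a set of pairs $(f,k)$ is independent exactly when every type occurring in it is wanted by every receiver occurring in it. This says that the set lies in a biclique. ∎

For two receivers with common and private messages, the conflict graph is a path on four vertices. Write $\theta_0$ for the fraction assigned to common messages and $\theta_1,\theta_2$ for the private ones. Since the graph is bipartite, the fractions that can be guaranteed are exactly those with

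$$\theta_0+\theta_1\le1,\qquad\theta_0+\theta_2\le1,\qquad\theta_1+\theta_2\le1.$$

Next, let $\mathcal F$ contain all types in which $\Gamma_f$ has $d$ members and $\nabla_f$ is its complement, where $1\le d<K$. The conflict graph is vertex-transitive, so $\chi^*$ is its number of vertices divided by its independence number. This gives

$$\lambda(\mathcal F)=\frac{(K-d)\binom Kd}{\max_j\, j\binom{K-j}{d}}\ \longrightarrow\ \frac{(d+1)^{d+1}}{d^d}\quad\text{as }K\to\infty\text{ with }d\text{ fixed}.\tag{10}$$

If $d\ge(K-1)/2$, the maximum is at $j=1$ and the loss is $K$. The full factor $K$ thus persists when every message is wanted by half of the receivers.

## III. RESTRICTION TO ONE TRANSMITTER PER RECEIVER

The networks above have many transmitters. For private messages and an undirected interference graph, larger alphabets can take their place.

Let $G$ be a graph on $\{1,\dots,K\}$. A *$G$-channel* is a $K$-user interference channel in which user $j$ disturbs only its neighbors in $G$. The corresponding pattern has conflict graph $G$. Its polytope, written $\Theta(G)$, is the convex hull of the indicator vectors of the independent sets of $G$.

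***Theorem 2)*** *Let $\theta\in[0,1]^K$. We have $(\theta_jR_j)_j\in\mathfrak R$ for every $G$-channel and every $R\in\mathfrak C$ if and only if $\theta\in\Theta(G)$. In particular, the worst-case loss over $G$-channels is $\chi^*(G)$.*

*Proof of Theorem 2)* Sufficiency is Theorem 1(a). For necessity, fix an integer $\Lambda\ge3$ and put $\epsilon=1/\Lambda$ and $\rho_j=\epsilon^j$. Let $\tau$ be an integer that is large in terms of $K$ and $\Lambda$, and put $t_\ell=\tau^\ell$ for $\ell=1,\dots,\Lambda$. User $j$ sends $X_j=(X_{j,1},\dots,X_{j,\Lambda})$, where $X_{j,\ell}\in\{0,1\}^{t_\ell}$. We write $X_{j,>\ell}$ and $X_{j,\ge\ell}$ for the corresponding tails.

*The interference functions.* Fix $\ell<\Lambda$, and let $t=t_\ell$ and $n=\sum_{\ell'>\ell}t_{\ell'}\le2\tau^\Lambda$. We claim that some $E_\ell:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^t$ satisfies

$$H(E_\ell(A,B)|B)\ge(1-2\epsilon)t\tag{11}$$

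whenever $A$ and $B$ are independent and neither has an atom larger than $2^{-2t}$.

This follows from the usual probabilistic construction of an extractor [16]. Choose $E_\ell$ uniformly at random, and first let $A$ and $B$ be uniform on sets of size $2^{2t}$. Let $V$ be uniform on $\{0,1\}^t$ and independent of $B$. Fix a subset of $\mathrm{supp}(B)\times\{0,1\}^t$. By Hoeffding's inequality, the chance that its probability under $(B,E_\ell(A,B))$ exceeds that under $(B,V)$ by more than $\epsilon$ is at most $\exp(-2\epsilon^22^{4t})$. There are at most $2^{(2n+2^t)2^{2t}}$ choices of the two supports and the subset.

For large $\tau$, the union bound therefore gives a function for which the two laws are always within $\epsilon$ in total variation. Every law with no atom above $2^{-2t}$ is a mixture of such uniform laws, so the same holds for all $A,B$ in the claim. Coupling the two pairs with the same $B$ and applying Fano's inequality gives $t\le H(E_\ell(A,B)|B)+1+\epsilon t$. This implies (11) for large $\tau$.

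*The channel.* Receiver $j$ has the $\Lambda$ slots

$$V_{j,\ell}=X_{j,\ell}\oplus Z_{j,\ell},\qquad Z_{j,\ell}=\bigoplus_{i<j,\ i\sim j}E_\ell(X_{i,>\ell},X_{j,>\ell}),$$

where $\sim$ denotes adjacency in $G$ and $Z_{j,\Lambda}=0$. At most one slot is shown, with its name. Slot $\ell$ is shown with probability $\rho_j/t_\ell$, and otherwise the output is an erasure.

*An achievable point.* Use blocks of $t_\Lambda$ letters. Each user holds $X_{j,\ell}$ constant on consecutive intervals of length $t_\ell$, with all values independent and uniform. If the $Z_{j,\ell}$ were revealed, receiver $j$ would learn each of its values with probability $1-(1-\rho_j/t_\ell)^{t_\ell}\ge(1-\epsilon)\rho_j$. This amounts to at least $(1-\epsilon)\Lambda\rho_j$ bits per letter.

Each $Z_{j,\ell}$ with $\ell<\Lambda$ has $t_\ell$ bits and is constant on intervals of length $t_{\ell+1}$. Revealing all of them thus adds at most $\Lambda/\tau$ bits per letter. Coding over blocks and treating interference as noise shows, for large $\tau$, that

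$$\big((1-2\epsilon)\Lambda\rho_j\big)_j\in\mathfrak C.\tag{12}$$

*The bound on designs.* Apart from $Y_j$, the input $X_j$ affects only the outputs $Y_k$ with $k>j$. Each of these carries at most $\Lambda\rho_k$ bits about the inputs. Hence (6) gives

$$R_j\le\rho_j\sum_{\ell=1}^\Lambda\frac{I(X_j;V_{j,\ell}|W)}{t_\ell}+2\epsilon\Lambda\rho_j.\tag{13}$$

Let $u_i$ be the largest $\ell$ for which the realized value of $X_{i,\ge\ell}$ has conditional probability at most $2^{-\epsilon t_\ell}$ given $W$. Put $u_i=0$ if there is no such $\ell$. Since $u_i$ is a function of $(X_i,W)$, the inputs remain independent given $W'=(W,u_1,\dots,u_K)$. Replacing $W$ by $W'$ lowers each mutual information in (13) by at most $K\log(\Lambda+1)\le\epsilon t_\ell$.

Call a value of $W'$ *rare* if $P(u_i|W)<2^{-\tau}$ for some $i$. Rare values have total probability at most $K(\Lambda+1)2^{-\tau}\le\epsilon$. Condition on a value that is not rare, and consider the information between $X_j$ and $V_{j,\ell}$.

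- Suppose $u_j<\ell$. Then $X_{j,\ge\ell}$ takes at most $2^{\epsilon t_\ell}$ values. The slot depends on $X_j$ only through this tail, so the information is at most $\epsilon t_\ell$.
- Suppose $u_j>\ell$ and $u_i>\ell$ for some neighbor $i<j$. Then neither $X_{i,>\ell}$ nor $X_{j,>\ell}$ has an atom above $2^{\tau-\epsilon t_{\ell+1}}\le2^{-2t_\ell}$. By (11), the slot has entropy at least $(1-2\epsilon)t_\ell$ even given all inputs other than $X_i$. The information is at most $2\epsilon t_\ell$.
- In every other case the information is at most $t_\ell$.

In the last case, either $u_j=\ell$ or $j$ belongs to

$$\mathcal I_\ell\triangleq\{j:u_j>\ell,\text{ and }u_i\le\ell\text{ for every neighbor }i<j\}.$$

This set is independent in $G$. Let $\mathcal I=\mathcal I_\ell$ for an independent uniform $\ell$. The event $u_j=\ell$ has probability at most $\epsilon$. Collecting the terms in (13), we get

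$$R_j\le\Lambda\rho_j\big(\Pr\{j\in\mathcal I\}+7\epsilon\big).$$

If the point (12), scaled coordinatewise by $\theta$, lies in $\mathfrak R$, then $((1-2\epsilon)\theta-7\epsilon)^+\in\Theta(G)$. Letting $\Lambda\to\infty$ gives $\theta\in\Theta(G)$. ∎

**Remark:** *The BCCR region of [1, Th. 1] has worst-case loss exactly 2.* The code of Theorem 1(a) is a special case of that design, so the loss is at most 2. For the converse, take the channel of Theorem 2 for a single edge and add a broadcast transmitter with a constant input. Let $O$ be the set of codewords of the two relays. Given $U_O$ and $Q$, the output $Y_k$ is independent of the remaining codewords. Hence (7), evaluated at $A=\mathcal C_k\cap O$, is at least $\psi(\mathcal C_k\cup O)-\psi(O)$, which is nonnegative by (2). In the notation of Lemma 2, this says $g(\mathcal C_k\cap O)\le g(\mathcal C_k)$. The relay codewords alone therefore form a design for the interference channel, and the bound of Theorem 2 applies.

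## IV. EXTENSION TO THE SUM-RATE

The guarantees so far were met by scheduling alone. For the sum-rate, decoding unwanted messages can give a strictly better guarantee. Splitting is still unnecessary.

Let $d_m$ be the number of receivers that message $m$ disturbs. A *ladder* of length $q$ in $\mathcal F$ is a sequence of vertices $(f_1,k_1),\dots,(f_q,k_q)$ of $G(\mathcal F)$ such that $k_j\in\Gamma_{f_i}$ whenever $i<j$.

***Theorem 3)*** *(a) For every network and every $R^*\in\mathfrak C$, some $R\in\mathfrak R_1$ satisfies $R\le R^*$ and*

$$\sum_m(1+d_m)R_m\ge\sum_mR^*_m.\tag{14}$$

*(b) Suppose $\mathcal F$ has a ladder of length $q$. For every $L\geq1$ there is a separate $\mathcal F$-network with binary inputs whose sum capacity is at least $qL/(L+1)$, while every point of $\mathfrak R$ has sum-rate at most 1.*

*Consequently, over all networks in which each message disturbs at most $d$ receivers, the worst-case sum-rate loss is exactly $d+1$, both for $\mathfrak R$ and for $\mathfrak R_1$.*

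*Proof of Theorem 3)* For (a), compactness allows us to assume that $R^*$ is as in Lemma 1. Let $P_k$ be the set of messages that $k$ wants or that disturb $k$. For $0\le R\le R^*$ and $B\subseteq P_k$, put

$$F_k(B)=R(B)+H(Y_k|U_B,Q).$$

Since $H(Y_k|U_B,Q)=H(Y_k,U_B|Q)-\sum_{m\in B}H(U_m)$, this function is submodular. Its minimizers are closed under union and intersection. Let $B_k^+$ be the largest and $B_k^-$ the smallest. For $m\in D_k$, define the continuous function

$$\gamma_{k,m}(R)=\min_{B\not\ni m}F_k(B)-\min_{B\ni m}F_k(B).$$

Then $\gamma_{k,m}\ge0$ exactly when $m\in B_k^+$, and $\gamma_{k,m}\le0$ exactly when $m\notin B_k^-$.

Map each $R_m$ to the point of $[0,R^*_m]$ nearest to $R_m+\min_{k\in\nabla_m}\gamma_{k,m}(R)$. By Brouwer's theorem, this continuous map of a box into itself has a fixed point $R$. At that point:

- if $R_m>0$, then $m\in B_k^+$ for every $k\in\nabla_m$;
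- if $R_m<R^*_m$, then $m\notin B_k^-$ for some $k\in\nabla_m$.

Let receiver $k$ decode $B_k^+$. By the first property, this set contains all essential codewords. Because it minimizes $F_k$, it satisfies (3). Hence $R\in\mathfrak R_1$.

Put $N_k=P_k\setminus B_k^-$. The output $Y_k$ does not depend on the $U_m$ outside $P_k$. Thus (5) and $F_k(B_k^-)\le F_k(P_k)$ give

$$R^*(N_k\cap D_k)\le I(U_{N_k};Y_k|U_{B_k^-},Q)\le R(N_k).$$

It follows that $(R^*-R)(N_k\cap D_k)\le R(P_k\setminus D_k)$. By the second property, every $m$ with $R_m<R_m^*$ lies in some $N_k\cap D_k$. Summing over $k$ gives $\sum_m(R_m^*-R_m)\le\sum_md_mR_m$, which is (14).

For (b), note that the receivers $k_1,\dots,k_q$ are distinct. Take $q$ groups of $L$ binary transmitters, where group $j$ has type $f_j$. Let $Z_j$ be the modulo-two sum of all inputs in groups $1,\dots,j$, with $Z_0=0$. Receiver $k_j$ is shown one of $L+1$ equally likely named slots. These are $Z_{j-1}$ and the bits $X_m\oplus Z_{j-1}$ for $m$ in group $j$. Call this output $Y'_j$. Every other receiver that wants group $j$ also gets the inputs of that group without noise. A common linear code achieves the rate $1/(L+1)$ for every message.

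Now take any design, modified as in Lemma 2. Let $B_j$ be the part of $\mathcal C_{k_j}$ that belongs to groups $1,\dots,j$. Put $A_j=B_j\cup\dots\cup B_q$ and $A_{q+1}=\emptyset$. Receiver $k_j$ wants no group before $j$, so its noiseless outputs involve only later groups. Apply Lemma 2(ii) to the union of $A_{j+1}$ and all codewords of those later groups. By independence,

$$\psi(A_j)-\psi(A_{j+1})\le I(U_{B_j};Y'_j|U_{A_{j+1}},Q).\tag{15}$$

Put $h_j=H(Z_j|U_{A_{j+1}},Q)$. The inputs are independent given $Q$ and any set of codewords, and adding an independent bit cannot lower entropy. Each slot of $Y'_j$ therefore has entropy at most $h_j$ given $(U_{A_{j+1}},Q)$, and at least $h_{j-1}$ given $(U_{A_j},Q)$. So the right side of (15) is at most $h_j-h_{j-1}$. The set $A_1$ contains every codeword of positive message rate. Summing (15) over $j$ gives

$$\sum_mR_m\le\psi(A_1)\le h_q-h_0\le1.$$

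The final assertion follows from (a) and from (b) applied to private messages for $d+1$ fully connected receivers. ∎

The table lists some exact values. In each row the pattern has a ladder of length $1+\max_f|\Gamma_f|$, so the two parts of Theorem 3 match. For the pattern in (10), such a ladder is given by $k_j=j$ and $\nabla_{f_j}=\{j\}\cup\{d+2,\dots,K\}$ for $j\le d+1$. The first three rows are fully connected, and the number of transmitters is unrestricted throughout.

| Pattern | Loss for the region | Loss for the sum-rate |
|---|---|---|
| Private messages, $K$ receivers | $K$ | $K$ |
| Each message wanted by all but one of $K\ge2$ receivers | $K(K-1)/\lfloor K^2/4\rfloor$ | $2$ |
| Each message wanted by all but $d$ receivers, $K\to\infty$ | $(d+1)^{d+1}/d^d$ | $d+1$ |
| $2d+1$ receivers on a circle, each private message disturbing the next $d$ | $2d+1$ | $d+1$ |

## CONCLUSION

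We determined how far capacity can lie beyond the region defined by rate splitting, superposition and binning with finitely many codebooks. Over all discrete memoryless single-hop networks with a given pattern, the factor is the fractional chromatic number of the conflict graph, and unsplit codes already meet it. When each message disturbs at most $d$ receivers, the worst-case factor for the sum-rate is $d+1$.

Two questions remain open. We have not determined the sum-rate loss of every individual pattern; it lies between the length of the longest ladder and $\min\{\chi^*(G(\mathcal F)),1+\max_f|\Gamma_f|\}$. We have also not determined the loss for a fixed set of transmitters, beyond the cases in Section III.
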